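# Spurious Beta-Sorted Portfolios

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sorting assets on rolling-window betas and testing the average spread is a standard way to decide whether a factor is priced. We determine how reliable this test is when the factor may be weak and priced risks may be omitted. Suppose that conditional Sharpe ratios are at most $\theta$ and that the noise in the estimated betas comes from serially independent, exogenous shocks. For any portfolio rule with an $H$-period window, serial dependence inflates the mean squared error of the average spread by at most the root $\Lambda\ge1$ of $\Lambda-1-\log\Lambda=H\theta^2$. The bound holds in finite samples, for any number of assets and any cross-sectional dependence. We then compute the exact asymptotic size of the Fama–MacBeth test over periodically stationary ergodic markets with constant betas and a symmetric, serially independent factor. The test of a flat relation between expected returns and betas is valid if and only if the portfolio weights are linear in the estimated betas and the critical value is multiplied by at least an explicit constant, which approaches $\sqrt\Lambda$ for long windows. Every nonlinear rule, including the decile sort, has size one. For five-year windows and an annual Sharpe ratio bound of 0.5, the limiting 5% critical value is 3.67.

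## 1 Introduction

Much of the evidence that macroeconomic risks are priced comes from portfolio sorts. Each month, every asset's beta is estimated on the previous $H$ observations. The high-beta assets are bought and the low-beta assets are sold. The factor is declared priced if the average return on this position is large relative to its Fama and MacBeth (1973) standard error.

Cattaneo, Crump, Feng and Wang (2022), hereafter CCFW, give this procedure an econometric foundation. One of their conclusions is that the Fama–MacBeth (FM) variance estimator is conservative at nonzero exposures. Their theory requires uniformly consistent beta estimates, a nondegenerate distribution of true betas, and cross-sectionally independent innovations. In many applications, however, the proposed factor explains little of the variation in returns, and the rolling regression leaves out risks that are priced. We ask which sorts and which critical values remain valid in that situation.

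The difficulty is easy to describe. By chance, a window correlates the proposed factor with an omitted priced risk. The sort then holds that risk and earns its premium until the window rolls past the accident. The resulting autocorrelations are tiny, of the order of a squared monthly Sharpe ratio, but there are about $H$ of them.

Our first result bounds this effect. We assume that conditional Sharpe ratios are at most $\theta$, and that the estimation noise is generated by serially independent shocks that are exogenous to the rest of the economy. The mean squared error of the average spread is then at most $\Lambda_H$ times its value without serial dependence. The constant is given by a scalar recursion and satisfies
$$\Lambda_H-1-\log\Lambda_H\le H\theta^2 .$$
Factor strength, omitted factors, beta dynamics and the number of assets are otherwise unrestricted. When $H/T\to0$ and $H\theta^2$ is bounded, and under moment and variance conditions, multiplying the FM standard error by $\sqrt{\Lambda_H}$ gives valid inference. Given $\theta$, the correction needs only the reported $t$-statistic and the window length.

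Our second result gives the exact asymptotic size of the FM test. Here we take constant betas, a symmetric and serially independent factor, and markets that are ergodic and stationary up to a seasonal cycle. For a factor independent of returns, every quantile sort with at least two assets per leg has worst-case variance inflation exactly $\Lambda_{H-1}$. For the broader null that average expected returns do not vary with beta, there is a dichotomy. Weights linear in the estimated betas have worst-case inflation exactly $\Lambda_H$. Every other zero-cost rule rejects with probability tending to one in some market that satisfies the null.

The markets that attain the bounds are stylized, but much of the distortion is already present with i.i.d. returns. Take a five-year window and an annual Sharpe ratio of 0.5. In the long-window limit, a nominal 5% test rejects a pure-noise factor 16% to 19% of the time in one-factor markets, against 30% in the worst case.

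The proof of the bound reorganizes the spread by the date at which a shock enters the window. Each component is the gain from a feasible trading strategy that lasts $H$ periods, and the components are orthogonal. A linear-quadratic control problem then gives the largest second moment such a strategy can have. No smoothness of the portfolio rule is needed.

The mechanism goes back to Kan and Zhang (1999), who show that useless factors appear priced in two-pass regressions because a first-step error shared across dates escapes the FM standard error. Shanken (1992) gives the classical correction for strong factors. Weak factors, omitted factors and misspecification are studied by Kleibergen (2009), Gospodinov, Kan and Robotti (2014), Giglio and Xiu (2021), Anatolyev and Mikusheva (2022) and Kleibergen and Zhan (2022). These papers concern regression or moment estimators with fixed loadings, rather than rolling sorts. Treating factor shocks as the source of randomness follows the shift-share analysis of Adão, Kolesár and Morales (2019), and Borusyak and Hull (2023) show that formulas built from exogenous shocks need not be centered. Sharpe ratio bounds come from Hansen and Jagannathan (1991) and Cochrane and Saá-Requejo (2000). Our tools descend from Efron and Stein (1981) and from the backward recursions of mean-variance hedging (Schweizer, 1995). To our knowledge, the sharp constant and the characterization of valid rules are new.

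All proofs are in the Supplemental Appendix. We write $\Phi$ for the standard normal distribution function, $z_p=\Phi^{-1}(p)$, $\mathbf 1$ for the vector of ones, and $\|\cdot\|_p$ for the $L^p$ norm.

## 2 Model setup

### 2.1 Modeling returns

Let $R_t\in\mathbb R^n$ be excess returns and $w_t\in\mathbb R^n$ the portfolio held at date $t=1,\dots,T$. The $H\ge2$ dates before the sample supply the first window. The randomness consists of an *environment* filtration $\{\mathcal E_t\}$ and *shocks* $\{\xi_t\}$. Total information is $\mathcal F_t=\mathcal E_t\vee\sigma(\xi_s:s\le t)$.

**Assumption 1 (DGP).**

1. The $\xi_t$ are independent over time and jointly independent of $\mathcal E_\infty$.
2. $R_t$ is $\mathcal E_t\vee\sigma(\xi_t)$-measurable.
3. $w_t$ is $\mathcal E_{t-1}\vee\sigma(\xi_{t-H},\dots,\xi_{t-1})$-measurable.
4. $R_t$ and $w_t$ have finite fourth moments.

Two specifications are of main interest.

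*Exogenous return innovations.* Let $R_{it}=\alpha_{it}+\beta_{it}^\top f_t+\varsigma_{it}\eta_{it}$ and $\xi_t=(\eta_{1t},\dots,\eta_{nt})$. The environment contains the factors, coefficients and volatilities. This is the information structure in CCFW's distribution theory, except that the $\eta_{it}$ may be arbitrarily dependent across assets. The factor dynamics are unrestricted.

*Exogenous factor innovations.* Let $R_t=U_t+\beta_tf_t$ and $\xi_t=f_t$. The environment contains $\beta_t$ and $U_t$. The process $U_t$ may have omitted factors, momentum, stochastic volatility and breaks. We call the factor *useless* if $\beta_t\equiv0$.

**Assumption 2 (No good deals).** For some $\theta>0$ and every $\mathcal F_{t-1}$-measurable $v$ with $v^\top R_t\in L^2$,
$$\big|\mathbb E[v^\top R_t\mid\mathcal F_{t-1}]\big|\le\theta\,\mathrm{Var}(v^\top R_t\mid\mathcal F_{t-1})^{1/2}.$$

With $\rho=\theta^2/(1+\theta^2)$, an equivalent form is
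$$\big(\mathbb E[v^\top R_t\mid\mathcal F_{t-1}]\big)^2\le\rho\,\mathbb E[(v^\top R_t)^2\mid\mathcal F_{t-1}].\tag{2.1}$$
Under the usual annualization, $H\theta^2$ is the window length in years times the squared annual Sharpe ratio.

### 2.2 Portfolio rules and the object of interest

For a scalar factor, rolling least squares gives the vector of betas
$$\widehat\beta_t=\sum_{s=t-H}^{t-1}\omega_{ts}R_s,\qquad \omega_{ts}=\frac{f_s-\bar f_t}{\sum_{r=t-H}^{t-1}(f_r-\bar f_t)^2},$$
where $\bar f_t$ is the window mean. A *rule* is a Borel map $w:\mathbb R^n\to\mathbb R^n$, not identically zero, with $\mathbf 1^\top w\equiv0$. It sets $w_t=w(\widehat\beta_t)$, or $w_t=0$ if the factor is constant over the window.

A rule is *linear* if $w(b)$ is a fixed multiple of $b-\bar b\mathbf 1$, where $\bar b$ is the cross-sectional mean. It is a *rank sort* if the asset of rank $j$ receives weight $q_j$, where
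$$q_1\le\dots\le q_n,\qquad q_{n+1-j}=-q_j,\qquad q_2<0 .$$
Ties are handled by averaging. Equal-weighted quantile spreads with at least two assets per leg are rank sorts. Both kinds of rule are odd. Assumption 1 also allows control factors, double sorts, and any weighting variable in $\mathcal E_{t-1}$.

The spread, its FM variance and its $t$-statistic are
$$\Pi_t=w_t^\top R_t,\qquad \bar\Pi=\frac1T\sum_{t=1}^T\Pi_t,\qquad \widehat\sigma^2=\frac1T\sum_{t=1}^T(\Pi_t-\bar\Pi)^2,\qquad \mathsf t=\frac{\sqrt T\,\bar\Pi}{\widehat\sigma}.$$

Following CCFW, we target a sample average of conditional expected returns. Let $\mu_t=\mathbb E[R_t\mid\mathcal F_{t-1}]$, which is $\mathcal E_{t-1}$-measurable under Assumption 1. The average of $w_t^\top\mu_t$ is unsuitable, because it is generally nonzero even for a useless factor. We therefore average the estimation noise out of the weights:
$$\bar w_t=\mathbb E[w_t\mid\mathcal E_{t-1}],\qquad \psi_t=\bar w_t^\top\mu_t,\qquad \bar\psi=\frac1T\sum_{t=1}^T\psi_t .$$

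To interpret $\bar\psi$, consider exogenous, symmetric factor innovations and constant betas. Then
$$\widehat\beta_t=\beta+e_t,\qquad e_t=\sum_s\omega_{ts}U_s,\tag{2.2}$$
and $e_t$ is symmetric given the environment, since it changes sign with $f$. For a linear rule, $\psi_t$ is thus proportional to the cross-sectional covariance between *true* betas and conditional expected returns, however short the window. For a useless factor and any odd rule, $\bar w_t=0$.

## 3 A variance bound for beta-sorted portfolios

For $\Lambda\ge1$, define
$$a_0=1,\qquad a_{k+1}=g(a_k),\qquad g(a)=a+\frac{\rho a^2}{\Lambda-a},\tag{3.1}$$
for as long as $a_k<\Lambda$. Let $\Lambda_k$ be the unique $\Lambda$ for which $a_k=\Lambda$. For example, $\Lambda_0=1$ and $\Lambda_1=1+\sqrt\rho$.

Put $\ell(x)=x-1-\log x$, and let $\Lambda^*(\kappa)\ge1$ solve $\ell(\Lambda^*)=\kappa$. Lemma A.1 shows that $\Lambda_k$ is well defined and that
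$$\Lambda_H\le\Lambda^*(H\theta^2),\qquad \Lambda_H\to\Lambda^*(\kappa)\ \text{ if }H\to\infty\text{ and }H\theta^2\to\kappa.\tag{3.2}$$

**Theorem 3.1 (Variance inflation).** Under Assumptions 1 and 2, for all $n$, $T$ and $H$,
$$\mathbb E(\bar\Pi-\bar\psi)^2\le\frac{\Lambda_H}{T^2}\sum_{t=1}^T\mathbb E(\Pi_t-\psi_t)^2 .$$
If every $R_t$ is $\mathcal E_t$-measurable, as for a useless factor, $\Lambda_H$ may be replaced by $\Lambda_{H-1}$.

Without the factor $\Lambda_H$, the right side is the mean squared error that serially uncorrelated errors would produce. The markets constructed for Theorem 4.3 show that neither constant can be lowered.

**Remark 3.2 (Relation to CCFW).** There is no conflict with the conservativeness established by CCFW. At a nonzero exposure, their conditions make first-step noise negligible next to the factor risk of the portfolio. With a weak factor, that noise determines the position.

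## 4 Inference with weak and omitted factors

### 4.1 Feasible inference

Consider any sequence of models indexed by $T$, along which $n$, $H$, $\theta$ and the strength of the factor may change. Define
$$N_t=\bar w_t^\top\big(\mathbb E[R_t\mid\mathcal E_t]-\mu_t\big),\qquad V_T=\frac1T\sum_{t=1}^TN_t^2,\qquad W_T=\frac1T\mathrm{Var}\Big(\sum_{t=1}^T\Pi_t\,\Big|\,\mathcal E_\infty\Big).$$

**Theorem 4.1 (Corrected Fama–MacBeth inference).** Suppose Assumptions 1 and 2 hold, and:

- (a) $H/T\to0$ and $H\theta^2=O(1)$;
- (b) $\max_t\mathbb E\Pi_t^4=O(1)$ and $1/\widehat\sigma=O_{\mathbb P}(1)$;
- (c) either $\bar w_t=0$ for all $t$, or $V_T$ and $W_T$ converge in probability to constants.

Then, for each $z>0$ and either choice of sign,
$$\limsup_{T\to\infty}\ \mathbb P\Big(\pm\sqrt T(\bar\Pi-\bar\psi)>z\sqrt{\Lambda_H}\,\widehat\sigma\Big)\le\Phi(-z).$$
If every $R_t$ is $\mathcal E_t$-measurable, $\Lambda_H$ may be replaced by $\Lambda_{H-1}$.

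The weights may be rescaled to meet (b). The first alternative in (c) covers odd rules applied to a symmetric useless factor. In that case returns need not be stationary, ergodic or mixing.

A researcher with access to the panel can avoid choosing $\theta$. For $s=1-H,\dots,T$, delete date $s$ from the holding periods and from every window, re-estimate the betas, and sort again. Let $\Pi_t^{(s)}$ be the resulting spread. Formally, we require that $\Pi_t^{(s)}=\Pi_t$ unless $s\le t\le s+H$, and that $\Pi_t^{(s)}$ is measurable with respect to $\mathcal E_t\vee\sigma(\xi_r:t-H\le r\le t,\ r\ne s)$. Put $J_s=\sum_t(\Pi_t-\Pi_t^{(s)})$.

**Corollary 4.2 (Re-sorting jackknife).** If in addition $\max_s\mathbb EJ_s^4=o(T/H)$, Theorem 4.1 holds with $\Lambda_H\widehat\sigma^2$ replaced by $\widehat\sigma^2+T^{-1}\sum_sJ_s^2$.

### 4.2 Exact size

Fix $n\ge5$, $H\ge2$ and $\theta>0$. Let $\mathcal M$ be the class of markets $R_t=U_t+\beta f_t$, with $\beta\in\mathbb R^n$, that have the following properties:

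- the $f_t$ are independent over time, symmetric about zero, and independent of $\{U_t\}$;
- Assumption 2 holds with $\xi_t=f_t$ and $\mathcal E_t=\sigma(U_s:s\le t)$;
- $\{(U_t,f_t)\}$ is stationary and ergodic after grouping dates into blocks of some fixed length.

A market is *regular* for a rule if $R_t$, $w_t$ and $\Pi_t$ have finite fourth moments and $\widehat\sigma^2$ has a positive limit. We consider two null hypotheses:
$$\mathsf H^{\rm useless}:\ \beta=0,\qquad\qquad \mathsf H^{\rm flat}:\ \sum_{i:\beta_i=b}(\mu_{it}-\bar\mu_t)=0\ \text{ for all }b\text{ and }t,$$
where $\bar\mu_t$ is the cross-sectional mean of $\mu_t$. Under $\mathsf H^{\rm flat}$, every portfolio formed on the true betas has the same expected return. This is the finite-$n$ statement that CCFW's marginal-sorting curve is constant at each date. It is implied by $\mathsf H^{\rm useless}$.

For $c>0$, let $\mathrm{Size}(w,c;\mathsf H)$ be the supremum of $\limsup_{T}\mathbb P(|\mathsf t|>c)$ over regular markets in $\mathcal M$ that satisfy $\mathsf H$.

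**Theorem 4.3 (Size of beta-sort tests).**

- (a) For every rank sort, $\mathrm{Size}(w,c;\mathsf H^{\rm useless})=2\Phi\big(-c/\sqrt{\Lambda_{H-1}}\big)$.
- (b) For every linear rule, $\mathrm{Size}(w,c;\mathsf H^{\rm flat})=2\Phi\big(-c/\sqrt{\Lambda_{H}}\big)$.
- (c) For every other rule, $\mathrm{Size}(w,c;\mathsf H^{\rm flat})=1$.

Consequently, the test of $\mathsf H^{\rm flat}$ has size at most $\alpha\in(0,1)$ if and only if the rule is linear and $c\ge z_{1-\alpha/2}\sqrt{\Lambda_H}$.

The theorem separates two failures. Against a useless factor a rank sort is correctly centered, and a larger critical value repairs it. Against an unpriced factor with nonzero betas it can be incorrectly centered, and then no critical value helps.

**Remark 4.4 (Ordinary examples).** The proof uses a factor that is announced once per window. Section SA.4 shows that an i.i.d. coin-flip factor attains $\sqrt{\Lambda_{H-1}}$ in (a) to within $(H2^{1-H})^{1/2}$.

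For rank sorts, the failure in (c) also occurs with i.i.d. Gaussian data and independent errors. Let $\beta_1=\beta_2<\beta_3<\dots<\beta_n$. Let the error variance of asset 1 grow and the other error variances shrink. Asset 1 is then ranked first or last with equal probability, so $\mathbb E(w_{1t}-w_{2t})\to-(q_1+q_2)/2>0$. Fix variances that make this difference positive, and give the assets expected returns $(\delta,-\delta,0,\dots,0)$, with $\delta>0$ small enough for Assumption 2. The null $\mathsf H^{\rm flat}$ holds, yet $\mathbb E\Pi_t>0$.

### 4.3 The sign of a rank sort

CCFW assume that expected returns depend on the asset only through its beta. Under that restriction, rank sorts keep a structural interpretation even with a short window.

**Theorem 4.5 (Sign preservation).** Consider a rank sort with constant betas and exogenous, symmetric factor innovations. If $\mu_{it}=m_t(\beta_i)$ with $m_t$ nondecreasing, then $\psi_t\ge0$. If $m_t$ is nonincreasing, then $\psi_t\le0$.

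In this setting, and under the conditions of Theorem 4.1, rejecting when $\mathsf t>z_{1-\alpha}\sqrt{\Lambda_H}$ is therefore an asymptotically level-$\alpha$ test, for $\alpha<1/2$, of the null that every $m_t$ is nonincreasing.

## 5 Extensions and further discussion

### 5.1 Independent and identically distributed returns

**Theorem 5.1.** Let $f_t$ be i.i.d. standard normal and independent of returns. Let $R_t$ be i.i.d. with finite variance, and fix $H\ge4$. In each of the following cases, $\mathsf t\rightsquigarrow\mathcal N(0,\lambda_H)$ as $T\to\infty$.

(a) For a linear rule, let $m$ and $S\ne0$ be the mean and covariance matrix of the cross-sectionally demeaned returns. Then
$$\lambda_H=1+\tau_H\,\frac{m^\top Sm}{m^\top Sm+\operatorname{tr}S^2},$$
where $\tau_H$ depends only on $H$ and $\tau_H/H\to1$.

(b) For a rank sort, let $R_t=\gamma F_t$, where $F_t\sim\mathcal N(\theta,1)$ and $\gamma$ has distinct entries. Then $\lambda_H\to1+(2-4/\pi)\kappa$ as $H\to\infty$ with $H\theta^2\to\kappa$.

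Diversification does not remove the distortion. In (a), let $m=\theta\gamma$ and $S=\gamma\gamma^\top+S_0$, where $\|\gamma\|^2\asymp n$ and $S_0$ has bounded eigenvalues. The fraction tends to $\rho$ as $n\to\infty$, so the long-window inflation is $1+\kappa$.

Short-lag standard errors do not remove it either. In (b), every autocorrelation of $\Pi_t$ is at most $\rho$ in absolute value. A Newey and West (1987) estimator with $L$ lags therefore changes the limit of $\widehat\sigma^2$ by a fraction of at most $L\rho$, which vanishes if $L/H\to0$.

### 5.2 Persistent factors

Assumption 1 allows either arbitrary factor dynamics or arbitrary dynamics of the rest of returns. For useless Markov factors we can allow persistence in both.

**Theorem 5.2.** Let $R_t$ be adapted to $\{\mathcal E_t\}$ and satisfy Assumption 2 relative to that filtration. Let $\{f_t\}$ be a stationary Markov chain, independent of $\mathcal E_\infty$, whose consecutive values have maximal correlation at most $\phi<1$. Let $w_t$ be $\mathcal E_{t-1}\vee\sigma(f_{t-H},\dots,f_{t-1})$-measurable with $\bar w_t=0$, and let $R_t$ and $w_t$ have finite fourth moments. Put
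$$\delta^2=\frac{\rho\phi^2}{1-\phi^2},\qquad x=\big(\delta+\sqrt{1+\delta^2}\big)^2,\qquad \Lambda=\Lambda^*\big(H\theta^2+\ell(x)\big),$$
with $\delta\ge0$. Then $\mathbb E\bar\Pi^2\le\Lambda T^{-2}\sum_t\mathbb E\Pi_t^2$. If $\{\Pi_t\}$ is also stationary, ergodic and nondegenerate, then $\mathsf t\rightsquigarrow\mathcal N(0,\lambda)$ for some $\lambda\le\Lambda$.

For a Gaussian AR(1) factor, $\phi$ is the absolute autoregressive coefficient, and every odd rule has $\bar w_t=0$. We do not claim that this constant is sharp for $\phi>0$.

## 6 Numerical illustration

Table 1 evaluates the long-window formulas. At finite $H$, its last two columns are upper bounds, by (3.2).

**Table 1.** Limiting rejection rates of the test $|\mathsf t|>1.96$ for a useless factor, and the corrected 5% critical value. The two i.i.d. columns use the one-factor markets of Section 5.1.

| Window (years) | Annual Sharpe ratio | $\Lambda^*$ | i.i.d., rank sort | i.i.d., linear rule | Worst case | Critical value |
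|---|---|---|---|---|---|---|
| 1 | 0.5 | 1.88 | 7% | 8% | 15% | 2.69 |
| 3 | 0.5 | 2.77 | 11% | 14% | 24% | 3.26 |
| 5 | 0.5 | 3.50 | 16% | 19% | 30% | 3.67 |
| 5 | 1.0 | 8.09 | 36% | 42% | 49% | 5.57 |

For a monthly AR(1) factor with coefficient 0.95, Theorem 5.2 replaces 3.67 by about 4.0. These numbers concern a single prespecified factor. They are separate from the multiple-testing adjustments of Harvey, Liu and Zhu (2016).

## 7 Conclusion

When priced risks are omitted, the reliability of a beta sort depends on the window length times the squared Sharpe ratio available in the market. Under our exogeneity conditions this dependence has a sharp form, and it yields a correction that can be applied to reported FM statistics. Rank sorts can be repaired as tests against useless factors, and as tests of sign when beta alone determines expected returns. Testing for a flat relation without that restriction requires linear weights.

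The variance bound holds at every sample size, but the critical values rely on $T/H$ being large. Sharp critical values for a fixed ratio $T/H$ remain open.

---

# Supplemental Appendix: Proofs

## SA.1 Preliminary lemmas

**Lemma A.1.** The $\Lambda_k$ are well defined and strictly increasing. If $\Lambda\ge\Lambda_k$, then $a_0<\dots<a_k\le\Lambda$, with equality only at $\Lambda=\Lambda_k$, and
$$\ell(\Lambda)-\ell(\Lambda/a_k)\le k\rho.\tag{A.1}$$
Moreover, $0\le H\rho-\ell(\Lambda_H)\le\sqrt\rho\,\Lambda_H^2$, which implies (3.2).

*Proof.* Suppose that $a_k$, as a function of $\Lambda$, is continuous and nonincreasing on its domain and meets the diagonal at $\Lambda_k$. This holds for $k=0$. Then $a_{k+1}$ is defined exactly on $(\Lambda_k,\infty)$. It is continuous and decreasing there, and tends to infinity at the left endpoint. It therefore meets the diagonal exactly once, which completes the induction.

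The function $u\mapsto(\Lambda-u)/u^2$ decreases from $\Lambda-1$ to $0$ on $[1,\Lambda]$. Its integral over $[1,a_k]$ is $\ell(\Lambda)-\ell(\Lambda/a_k)$. By (3.1), its left Riemann sum on the partition $a_0<\dots<a_k$ equals $k\rho$. This gives (A.1).

The sum exceeds the integral by at most $\Lambda-1$ times the mesh. Since
$$(a_{j+1}-a_j)^2\le(a_{j+1}-a_j)(\Lambda-a_j)=\rho a_j^2,$$
the mesh is at most $\sqrt\rho\,\Lambda$. Take $k=H$ and $\Lambda=\Lambda_H$. ∎

**Lemma A.2 (Gains from $k$ trades).** Let $X_0,\dots,X_k\in L^2$ be adapted to $\mathcal G_0\subset\dots\subset\mathcal G_k$, with $(\mathbb E[X_j\mid\mathcal G_{j-1}])^2\le\rho\,\mathbb E[X_j^2\mid\mathcal G_{j-1}]$ for $j\ge1$. Put $Y_j=X_0+\dots+X_j$. Then
$$\mathbb E[Y_k^2\mid\mathcal G_0]\le\Lambda_k\sum_{j=0}^k\mathbb E[X_j^2\mid\mathcal G_0].$$
Equality holds for the *extremal sequence*
$$X_j=\frac{\sqrt\rho\,a_{k-j}}{\Lambda_k-a_{k-j}}\,Y_{j-1}\epsilon_j,\qquad j=1,\dots,k,$$
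where $\epsilon_j\in\{-1,1\}$ is independent of $\mathcal G_{j-1}$ with mean $\sqrt\rho$, and the $a_i$ are computed at $\Lambda_k$.

*Proof.* Let $0<a<\Lambda$ and $s=\mathbb E[X_j^2\mid\mathcal G_{j-1}]^{1/2}$. Maximizing a quadratic in $s$ gives
$$\mathbb E[aY_j^2-\Lambda X_j^2\mid\mathcal G_{j-1}]\le aY_{j-1}^2+2a\sqrt\rho\,|Y_{j-1}|s-(\Lambda-a)s^2\le g(a)Y_{j-1}^2.\tag{A.2}$$
Hence $a_{k-j}Y_j^2-\Lambda_k\sum_{i\le j}X_i^2$ is a supermartingale in $j$. It starts at $(a_k-\Lambda_k)X_0^2=0$ and ends at $Y_k^2-\Lambda_k\sum_iX_i^2$. For the extremal sequence, both inequalities in (A.2) are equalities. ∎

## SA.2 Proof of Theorem 3.1

Set $w_t=0$ outside $1,\dots,T$. Define
$$P_s=\mathbb E[\,\cdot\mid\mathcal E_\infty\vee\sigma(\xi_r:r\ge s)],\qquad \Delta_s=P_s-P_{s+1}.$$
The $\Delta_s$ are mutually orthogonal projections, also conditionally on $\mathcal E_\infty$, and they annihilate $\mathcal E_\infty$-measurable variables. By independence, $P_s$ simply integrates out the shocks dated before $s$. It therefore preserves $\mathcal F_t$-measurability for every $t$. Likewise, $\mathbb E[\,\cdot\mid\mathcal E_\infty]$ maps $\mathcal F_t$-measurable variables to $\mathcal E_t$-measurable ones.

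Given $\mathcal E_\infty$, the vectors $w_t$ and $R_t$ are independent, so $\mathbb E[\Pi_t\mid\mathcal E_\infty]=\psi_t+N_t$. The $N_t$ are martingale differences for $\{\mathcal E_t\}$. Because $\Pi_t$ involves only the shocks $\xi_{t-H},\dots,\xi_t$,
$$\Pi_t-\psi_t=N_t+\sum_{s=t-H}^tX_{st},\qquad X_{st}=\Delta_s\Pi_t,\tag{A.3}$$
and the terms on the right are orthogonal.

The variable $X_{ss}$ is $\mathcal F_s$-measurable. For $s<t$, both $P_s$ and $P_{s+1}$ treat $R_t$ as known, so
$$X_{st}=(\Delta_sw_t)^\top R_t .$$
Since $\Delta_sw_t$ is $\mathcal F_{t-1}$-measurable, this is the return on a feasible portfolio, and (2.1) applies to it. With $D_s=\sum_{t=s}^{s+H}X_{st}$, Lemma A.2 yields
$$\mathbb E\Big[D_s^2-\Lambda_H\sum_{t=s}^{s+H}X_{st}^2\,\Big|\,\mathcal F_s\Big]\le0.\tag{A.4}$$
Each $D_s$ lies in the range of $\Delta_s$. Therefore
$$\mathbb E\Big(\sum_t(\Pi_t-\psi_t)\Big)^2=\sum_t\mathbb EN_t^2+\sum_s\mathbb ED_s^2\le\sum_t\mathbb EN_t^2+\Lambda_H\sum_{s,t}\mathbb EX_{st}^2\le\Lambda_H\sum_t\mathbb E(\Pi_t-\psi_t)^2,$$
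where the last step uses (A.3).

If $R_s$ is $\mathcal E_s$-measurable, then $X_{ss}=0$. Starting Lemma A.2 at date $s+1$ gives (A.4) with $\Lambda_{H-1}$. ∎

## SA.3 Proofs of Theorem 4.1 and Corollary 4.2

Write $\Lambda$ for the relevant constant, which is bounded by (3.2). Let $S_T=T^{-1}\sum_t\mathrm{Var}(\Pi_t\mid\mathcal E_\infty)$ and $I_k=\{kH+1,\dots,(k+1)H\}$. Only $O(T/H)$ blocks contribute below.

*Step 1: Block moments.* By (2.1), $\|\mathbb E[\Pi_t\mid\mathcal F_{t-1}]\|_4\le\sqrt\rho\,\|\Pi_t\|_4$. Burkholder's inequality for the martingale part then gives, uniformly in $k$,
$$\Big\|\sum_{t\in I_k}\Pi_t\Big\|_4=O(\sqrt H+H\sqrt\rho)=O(\sqrt H).\tag{A.5}$$

*Step 2: The variance bound holds along the realized environment.* Define
$$\Gamma_k=\sum_{s\in I_k}\mathbb E\Big[D_s^2-\Lambda\sum_tX_{st}^2\,\Big|\,\mathcal E_\infty\Big].$$
Conditional orthogonality gives $\sum_k\Gamma_k=T(W_T-\Lambda S_T)$.

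Let $I_k^+=I_k\cup I_{k+1}$. For $s\in I_k$ we have $D_s=\Delta_s\sum_{t\in I_k^+}\Pi_t$, so Bessel's inequality implies
$$|\Gamma_k|\le\mathbb E\Big[\Big(\sum_{t\in I_k^+}\Pi_t\Big)^2+\Lambda\sum_{t\in I_k^+}\Pi_t^2\,\Big|\,\mathcal E_\infty\Big].$$
Thus $\|\Gamma_k\|_2=O(H)$ by (A.5).

Next, $\Gamma_k$ is $\mathcal E_{(k+2)H}$-measurable, and $\mathbb E[\Gamma_k\mid\mathcal E_{kH}]\le0$ by (A.4). The variables $\Gamma_k-\mathbb E[\Gamma_k\mid\mathcal E_{kH}]$ are uncorrelated at distance two or more, so their sum is $O_{\mathbb P}(\sqrt{HT})$. Hence
$$W_T\le\Lambda S_T+o_{\mathbb P}(1).$$

*Step 3: The denominator.* Given $\mathcal E_\infty$, the $\Pi_t$ are $H$-dependent. Thus $T^{-1}\sum_t(\Pi_t^2-\mathbb E[\Pi_t^2\mid\mathcal E_\infty])$ has second moment $O(H/T)$. The products $N_t\psi_t$ are martingale differences with bounded second moments. Also $\bar\Pi-\bar\psi=o_{\mathbb P}(1)$ by Theorem 3.1, and $\bar\psi=O_{\mathbb P}(1)$. Consequently,
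$$\widehat\sigma^2=S_T+V_T+\frac1T\sum_t(\psi_t-\bar\psi)^2+o_{\mathbb P}(1).$$
Together with Step 2, this shows that $\widehat s^{\,2}=\Lambda\widehat\sigma^2$ satisfies
$$\widehat s^{\,2}\ge W_T+V_T-o_{\mathbb P}(1),\qquad 1/\widehat s=O_{\mathbb P}(1).\tag{A.6}$$

*Step 4: The numerator.* Write $\sqrt T(\bar\Pi-\bar\psi)=A+M$, where
$$M=\frac1{\sqrt T}\sum_tN_t,\qquad A=\sum_kB_k,\qquad B_k=\frac1{\sqrt T}\sum_{t\in I_k}\big(\Pi_t-\mathbb E[\Pi_t\mid\mathcal E_\infty]\big).$$
Given $\mathcal E_\infty$, the $B_k$ are centered and 1-dependent, and $A$ has variance $W_T$. By (A.5), $\sum_k\mathbb E|B_k|^3=O(\sqrt{H/T})$.

For a centered 1-dependent sum with unit variance, the Kolmogorov distance to $\Phi$ is at most an absolute constant times the sum of third absolute moments (Chen and Shao, 2004, Theorem 2.6). So for each $\epsilon>0$, on the event $W_T\ge\epsilon$, the conditional distribution function of $A/\sqrt{W_T}$ is uniformly within $o_{\mathbb P}(1)$ of $\Phi$.

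Suppose first that $\bar w_t\equiv0$, so $M=0$. Use this approximation and (A.6) on $\{W_T\ge\epsilon\}$, and Chebyshev's inequality on its complement. This gives
$$\mathbb P(\pm A>z\widehat s)\le\Phi\big(-z(1-\epsilon)\big)+\sqrt\epsilon+\mathbb P(z\widehat s<\epsilon^{1/4})+o(1).$$
Let $T\to\infty$ and then $\epsilon\to0$.

Suppose instead that $(V_T,W_T)\to(V,W)$ in probability. Then $\mathbb E[e^{iuA}\mid\mathcal E_\infty]\to e^{-u^2W/2}$ in probability. By (b), $\max_t|N_t|/\sqrt T\to0$ in $L^2$. The martingale central limit theorem (McLeish, 1974) gives $M\rightsquigarrow\mathcal N(0,V)$ when $V>0$. When $V=0$, $\mathbb EM^2=\mathbb EV_T\to0$, because $V_T$ is bounded in $L^2$. Since $M$ is $\mathcal E_\infty$-measurable, $A+M\rightsquigarrow\mathcal N(0,V+W)$. The theorem now follows from (A.6).

*Step 5: The jackknife.* The sum $\sum_t\Pi_t^{(s)}$ does not involve $\xi_s$, so $D_s=\Delta_sJ_s$. Given $\mathcal E_\infty$, the $J_s$ are $2H$-dependent. The moment condition therefore gives
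$$W_T\le\frac1T\sum_s\mathbb E[J_s^2\mid\mathcal E_\infty]=\frac1T\sum_sJ_s^2+o_{\mathbb P}(1).$$
By Step 3, $\widehat\sigma^2\ge V_T-o_{\mathbb P}(1)$. The new denominator thus satisfies (A.6), which is all that Step 4 uses. ∎

## SA.4 Proof of Theorem 4.3

*Step 1: Upper bounds.* In a regular market, the ergodic theorem applies to $V_T$ and to
$$W_T=\frac1T\sum_{|t-r|\le H}\mathrm{Cov}(\Pi_t,\Pi_r\mid\mathcal E_\infty).$$
The conditions of Theorem 4.1 therefore hold. In (a), $\bar w_t=0$ and $R_t$ is $\mathcal E_t$-measurable. In (b), (2.2) makes $\psi_t$ a multiple of $\sum_i\beta_i(\mu_{it}-\bar\mu_t)$, which is zero. Theorem 4.1 gives both upper bounds.

*Step 2: Common ingredients.* Let $\chi_k$ and $\zeta_k$, $k\in\mathbb Z$, be independent fair signs. Put $f_{kH}=\chi_k$, and $f_t=0$ at all other dates. For $t=kH+j$ with $1\le j\le H$, the window contains one announcement, and
$$\widehat\beta_t=\beta+\chi_k\Big(U_{kH}-\frac1{H-1}\sum_{s=t-H,\ s\ne kH}^{t-1}U_s\Big).\tag{A.7}$$

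Each market below is bounded, periodic in law and finitely dependent. At each date, any portfolio return has the form $x\epsilon+y$. Here $x$ is known from the earlier signs, $\epsilon$ is a new sign with mean $0$ or $\sqrt\rho$, and $y$ has mean zero given the earlier signs and $\epsilon$. Thus (2.1) holds for the filtration generated by the signs. By Jensen's inequality it also holds for the smaller filtration $\{\mathcal F_t\}$. All these markets therefore belong to $\mathcal M$.

*Step 3: Lower bound in (a).* Any permutation $p$ of the scores has at least four nonzero entries. The hyperplane $p^\perp$ is therefore none of the hyperplanes $\{b:b_i=b_j\}$, and it contains a vector $v(p)$ with distinct entries. The map $p\mapsto w(v(p))$ acts on a finite set, so it has a cycle. We obtain a periodic sequence of vectors $v_k$ with distinct entries such that $p_k=w(v_k)$ satisfies $p_k^\top v_{k+1}=0$.

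Let $(X_{k,0},\dots,X_{k,H-1})$, $k\in\mathbb Z$, be independent copies of the extremal sequence with $H-1$ trades, started from a fair sign. Take them independent of $\chi$ and $\zeta$. Set $\beta=0$ and
$$U_{kH+j}=X_{k,j-1}\frac{p_k}{\|p_k\|^2}+\mathbb 1\{j=H\}\,K\zeta_{k+1}v_{k+1},\qquad 1\le j\le H.$$
By (A.7), $\widehat\beta_{kH+j}$ equals $K\chi_k\zeta_kv_k$ plus a term bounded uniformly in $K$. For a sufficiently large fixed $K$, it follows that $w_{kH+j}=\chi_k\zeta_kp_k$, and hence
$$\Pi_{kH+j}=\chi_k\zeta_kX_{k,j-1}.$$
These blocks are i.i.d. and centered. By the equality case of Lemma A.2, $\mathsf t\rightsquigarrow\mathcal N(0,\Lambda_{H-1})$.

For Remark 4.4, keep this market and let $f_t$ be i.i.d. fair signs. Unless the window is constant, $\omega_{t,kH}$ has the sign of $f_{kH}$ and is bounded away from zero. For large $K$, the spread is as above with $\chi_k=f_{kH}$, except that it is zero on an event of probability $2^{1-H}$. Given $\mathcal E_\infty$, the deleted terms are centered and $(H-1)$-dependent. Splitting the dates into $H$ residue classes bounds their long-run variance by $H2^{1-H}$ times the original limit of $\widehat\sigma^2$. Deleting them does not increase that limit. The triangle inequality and Step 4 of Section SA.3 give the claim.

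*Step 4: Lower bound in (b).* By scale invariance, take $w(b)=b-\bar b\mathbf 1$. Let $v_k$ cycle through three orthonormal zero-sum vectors supported on the first four assets. Choose $\beta$ with zero sum, constant on those four assets, and with $\|\beta\|^2=K$. This is possible because $n\ge5$, and $\beta$ is orthogonal to every $v_k$.

Let $(X_{k,0},\dots,X_{k,H})$ be independent copies of the extremal sequence with $H$ trades and $X_{k,0}=1$, independent of $\chi$ and $\zeta$. Set
$$U_{kH+j}=\zeta_kX_{k,j}v_k+\mathbb 1\{j=H\}\,K\zeta_{k+1}v_{k+1}.$$
Then $\mu_{kH+j}$ is a multiple of $v_k$, so $\mathsf H^{\rm flat}$ holds.

The bracket in (A.7) lies in the span of $v_{k-1}$ and $v_k$. Its coordinate along $v_k$ is $\zeta_k\{K-(H-1)^{-1}\sum_{1\le i<j}X_{k,i}\}$. Therefore
$$\frac{\Pi_{kH+j}}K=\chi_k\widetilde X_{k,j}+\mathbb 1\{j=H\}\chi_{k+1},\qquad \widetilde X_{k,j}=X_{k,j}\Big(1-\frac{\sum_{1\le i<j}X_{k,i}}{K(H-1)}\Big).$$
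Up to bounded end terms, $\sum_t\Pi_t/K$ is the sum of the i.i.d. centered variables $\chi_k(1+\sum_{j=1}^H\widetilde X_{k,j})$. Thus $\mathsf t$ is asymptotically centered normal with variance
$$\frac{\mathbb E\big(1+\sum_{j=1}^H\widetilde X_{k,j}\big)^2}{1+\sum_{j=1}^H\mathbb E\widetilde X_{k,j}^2}.$$
As $K\to\infty$, this tends to $\Lambda_H$ by Lemma A.2.

*Step 5: Part (c).* Put $h_{ij}=w_i-w_j$ for $i\ne j$. We first show that a rule is linear if
$$h_{ij}(\beta+v)+h_{ij}(\beta-v)=0\quad\text{for all }i\ne j,\text{ all }v,\text{ and all }\beta\text{ with }\beta_i=\beta_j.\tag{A.8}$$
Condition (A.8) says that $h_{ij}(x)=-h_{ij}(y)$ whenever $x_i-x_j=-(y_i-y_j)$. Hence $h_{ij}(x)=\varphi_{ij}(x_i-x_j)$ for a Borel function with $\varphi_{ij}(0)=0$. For distinct $i,j,k$, the identity $h_{ij}+h_{jk}=h_{ik}$ becomes
$$\varphi_{ij}(a)+\varphi_{jk}(b)=\varphi_{ik}(a+b).$$
Setting $a=0$ or $b=0$ shows that all the $\varphi_{ij}$ coincide. Their common value is additive and Borel, hence linear. Since $w_i=n^{-1}\sum_{j\ne i}h_{ij}$, the rule is linear.

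A nonlinear rule must therefore violate (A.8) at some $(i,j,\beta,v)$. Use this $\beta$, and let $d$ be the difference of the $i$th and $j$th coordinate vectors. Set
$$U_{2kH}=\zeta_kv,\qquad U_{2kH+1}=\epsilon_kd,$$
and $U_t=0$ otherwise, where the $\epsilon_k$ are further independent signs with mean $\sqrt\rho$. Every $\mu_t$ is a multiple of $d$, so $\mathsf H^{\rm flat}$ holds. By (A.7),
$$\mathbb E\Pi_{2kH+1}=\tfrac12\sqrt\rho\,\{h_{ij}(\beta+v)+h_{ij}(\beta-v)\}\ne0,$$
while $\mathbb E\Pi_t=0$ at all other dates. The variables take finitely many values and $\Pi_{2kH+1}$ is nondegenerate, so the market is regular. Since $\bar\Pi$ has a nonzero limit, $|\mathsf t|\to\infty$ almost surely. ∎

## SA.5 Proof of Theorem 4.5

Fix $b$ and let $G=\{i:\beta_i>b\}$. We claim that, for every vector $e$,
$$\sum_{i\in G}w_i(\beta+e)\ge\sum_{i\in G}w_i(e).$$
It suffices to prove this for a fixed tie-breaking order and then average. The ranks of $\beta+e$ are those of $e+\beta-b\mathbf 1$. Move from $e$ to this vector one coordinate at a time. Members of $G$ move up, and the other assets move weakly down. No asset outside $G$ overtakes a member of $G$, so the total score of $G$ cannot fall.

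Now take $e=e_t$ from (2.2) and integrate over the factor. The right side has mean zero because $w$ is odd. Hence $\sum_{i\in G}\bar w_{it}\ge0$. If $m_t$ is nondecreasing, $\mu_t$ is a multiple of $\mathbf 1$ plus a nonnegative combination of indicators of such sets $G$. Thus $\psi_t\ge0$. The nonincreasing case follows by changing the sign of $\mu_t$ in this last step. ∎

## SA.6 Proof of Theorem 5.1

In both cases, $\Pi_t$ is centered, stationary, $H$-dependent and square integrable. The central limit theorem for such sequences gives $\lambda_H=1+2\sum_{k=1}^H\mathrm{Corr}(\Pi_0,\Pi_k)$.

Extend $\omega_t=(\omega_{ts})_s$ by zero outside the window, and let $r_k$ be the cosine of the angle between $\omega_0$ and $\omega_k$. By the law of large numbers, $r_{\lfloor xH\rfloor}\to1-x$ in probability for $0<x<1$. Also $\|\omega_t\|^{-2}$ is chi-squared with $H-1$ degrees of freedom, so $\sqrt H\|\omega_t\|\to1$ in $L^2$.

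(a) Write the demeaned returns as $m+u_t$. Up to scale, $w_t=\sum_s\omega_{ts}u_s$. With $\upsilon_k=\mathbb E\,\omega_0^\top\omega_k$,
$$\mathbb E\Pi_0^2=\upsilon_0(m^\top Sm+\operatorname{tr}S^2),\qquad \mathbb E\Pi_0\Pi_k=\upsilon_k\,m^\top Sm\quad(k\ge1).$$
Every omitted product contains some $u_s$ exactly once and has mean zero. Take $\tau_H=2\sum_{k\ge1}\upsilon_k/\upsilon_0$. Bounded convergence gives $\tau_H/H\to2\int_0^1(1-x)\,dx=1$.

(b) Up to a positive constant, $\Pi_t=\operatorname{sgn}(Z_t)F_t$, where $Z_t=\sum_s\omega_{ts}(F_s-\theta)$. Given the factor, $Z_0$ and $Z_k$ are centered Gaussian with correlation $r_k$. By symmetry, $\operatorname{sgn}(Z_0)\operatorname{sgn}(Z_k)(F_0-\theta)$ has mean zero. The Gaussian sign-correlation formula then yields
$$\mathrm{Corr}(\Pi_0,\Pi_k)=\frac{2\rho}\pi\,\mathbb E\arcsin r_k .$$
The limit follows from $\int_0^1\arcsin x\,dx=\pi/2-1$. ∎

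## SA.7 Proof of Theorem 5.2

*Step 1: Constants.* Run (3.1) at the stated $\Lambda$. Set $a_k=1$ for $k\le0$ and $a=a_{H-1}$. Since $\Lambda>\Lambda_{H-1}$, Lemma A.1 gives $a<\Lambda$ and $\ell(\Lambda/a)\ge\ell(x)$. Hence $\Lambda/a\ge x$.

Let $A=2a\Lambda/(a+\Lambda)$, which lies in $(a,\Lambda)$. Then
$$\frac{(A-a)(\Lambda-A)}{A^2}=\frac{(\Lambda-a)^2}{4a\Lambda}\ge\frac{(x-1)^2}{4x}=\delta^2 .$$
Rearranging gives
$$(1-\phi^2)a+\phi^2g(A)\le A.\tag{A.9}$$

*Step 2: A quadratic potential.* Define $P_s$ and $\Delta_s$ as in Section SA.2, with $f$ in place of $\xi$. Put $Y_t=\sum_{r=1}^t\Pi_r$ and
$$Q_t=\sum_{s\le t-2}a_{s+H-t}\|\Delta_sY_t\|_2^2+A\|P_{t-1}Y_t\|_2^2 .$$
Then $Q_0=0$ and $Q_T\ge\|Y_T\|_2^2$.

Let $L$ be any projection appearing in $Q_t$. We have $L\Pi_t=(Lw_t)^\top R_t$, and both $Lw_t$ and $LY_{t-1}$ are measurable with respect to $\mathcal E_{t-1}\vee\sigma(f_r:r\in\mathbb Z)$. By independence, (2.1) holds given this field, so (A.2) applies to $LY_t=LY_{t-1}+L\Pi_t$. Moreover, $\Delta_s\Pi_t=0$ for $s<t-H$. Summing over the projections gives
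$$Q_t\le\sum_{s\le t-3}a_{s+H-t+1}\|\Delta_sY_{t-1}\|_2^2+a\|\Delta_{t-2}Y_{t-1}\|_2^2+g(A)\|P_{t-1}Y_{t-1}\|_2^2+\Lambda\|\Pi_t\|_2^2 .$$

By the Markov property, $P_{t-2}Y_{t-1}$ depends on the factor only through $f_{t-2}$. It has mean zero given $\mathcal E_\infty$, so
$$\|P_{t-1}Y_{t-1}\|_2\le\phi\|P_{t-2}Y_{t-1}\|_2 .$$
Also $\|\Delta_{t-2}Y_{t-1}\|_2^2=\|P_{t-2}Y_{t-1}\|_2^2-\|P_{t-1}Y_{t-1}\|_2^2$ and $g(A)\ge a$. By (A.9), the two middle terms in the bound on $Q_t$ are at most $A\|P_{t-2}Y_{t-1}\|_2^2$. Thus $Q_t\le Q_{t-1}+\Lambda\|\Pi_t\|_2^2$, which proves the variance bound.

*Step 3: Normality.* For $k\ge H$, iterating the maximal correlation bound gives
$$\|\mathbb E[\Pi_0\mid\Pi_k,\Pi_{k+1},\dots]\|_2\le\|P_{k-H}\Pi_0\|_2\le\phi^{k-H+1}\|\Pi_0\|_2 .$$
A stationary ergodic $L^2$ sequence whose $k$-step predictions have summable $L^2$ norms obeys the central limit theorem, with variance $\lim T^{-1}\mathbb EY_T^2$ (Billingsley, 1999, Theorem 19.1). Apply this to the time-reversed sequence, and use $\widehat\sigma^2\to\mathbb E\Pi_0^2$. ∎
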